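# Constrained Tensor Product Approximations with Logarithmic Dependence on the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nouy and Falcó proved that, in finite dimension, the progressive rank-one minimization of a smooth convex penalized functional converges for each fixed penalty parameter $\epsilon$. We extend their theorem to constructions in which the functional is regularized by an amount that decreases with the rank $m$. With at least one update per step, the extension holds in any Hilbert tensor space and covers nondifferentiable convex penalties of at most quadratic growth.

We then consider the quadratic penalty for pointwise bounds. Assume that some bounded rank-one tensor satisfies the bounds with a margin, and that the target is admissible and lies in a known multiple of the closed convex hull of the rank-one tensors bounded by one. A Gaussian regularization then gives a penalized error $O(\log(2+\epsilon)/m)$, independently of the dimensions. When the bounds may vary from point to point, this order is worst-case optimal among all rank-$m$ tensors, whereas the original construction can need $\epsilon^{1/150}$ steps to reach a fixed accuracy for tensors of order three.

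*Key words:* Tensor product approximation; Penalization; Greedy algorithm; Gaussian smoothing; Optimal convergence rate

## 1. Introduction

A separated representation replaces an element $u$ of a tensor space $V=V_1\otimes\ldots\otimes V_d$ by a short sum

$$u_m=\sum_{i=1}^m w_i^1\otimes\ldots\otimes w_i^d .$$

Such a sum is cheap to store, but it may leave a set $K$ of admissible tensors. For instance, a positive diffusion coefficient may become negative. Nouy and Falcó [13] proposed to build $u_m$ by successive rank-one minimizations of

$$J_\epsilon(v)=\tfrac12\|u-v\|^2+\epsilon j(v), \tag{1}$$

where the penalty $j$ vanishes on $K$. Each step may be followed by updates of the factors. Their Theorem 4.9 states that $u_m$ tends to the minimizer $u_\epsilon$ of $J_\epsilon$ if $V$ is finite dimensional and $j$ is convex, coercive and continuously differentiable. They observed that convergence slows down as $\epsilon$ grows, and asked for definitions that enforce the constraints accurately without this loss.

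The theorem has been extended to infinite dimension under further smoothness assumptions [5, 9]. Exponential rates are known in finite dimension [5] and for norming dictionaries [3]. Dimension-free rates are known for greedy algorithms with updates [6, 15], but for $j=\operatorname{dist}(\cdot,K)^2$ they have the order $(1+\epsilon)/m$. Conditional gradient methods with smoothing treat Lipschitz functionals [11] and constraints [17]. They guarantee $\operatorname{dist}(u_m,K)^2=O(1/m)$, which again contributes $\epsilon/m$ to (1).

In this paper we keep the rank-one steps and the updates of [13], and apply them at step $m$ to a regularization of $J_\epsilon$. Our main result, Theorem 3.4, contains Theorem 4.9 of [13]. For updated constructions and suitable regularizations, it also gives a rate in which no Lipschitz constant of $j$ or $j'$ appears. For pointwise bounds, under the assumptions stated in the abstract, this rate becomes (Theorem 4.2)

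$$\tfrac12\|u-u_m\|^2+\epsilon\operatorname{dist}(u_m,K)^2\le C\,\frac{\log(2+\epsilon)}{m}. \tag{2}$$

Two examples, both with a nonconstant upper bound, complete this estimate. The original construction can need a power of $\epsilon$ steps, whatever the updates (Theorem 5.1). No method producing rank-$m$ tensors can improve the order in (2) (Theorem 5.4). For this class of problems, the question of [13] therefore has a sharp answer: the unavoidable loss is a factor $\log\epsilon$.

Several ingredients come from earlier work. Randomized smoothing is used in [8, 11], with estimates that depend on a Lipschitz constant. Step-dependent potentials obtained by averaging over a random walk appear in boosting [10]. A strictly feasible point replaces a Lipschitz constant in [14]. Our use of updates is a derivative-free form of the biorthogonality property of [6]. For $u\in K$, tensors satisfying (2) can also be obtained without any penalty, by approximating $u$ in $L^p$ with $p$ of order $\log\epsilon$, as in [7], and contracting towards an interior point. What we add is the convergence theory for the penalized construction itself, with general convex penalties and arbitrary targets, together with the two lower bounds.

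Section 2 fixes the notation. Section 3 defines the construction and proves its convergence. Section 4 treats pointwise bounds, and section 5 contains the examples.

## 2. Tensor product spaces

Let $V_1,\ldots,V_d$ be real Hilbert spaces, and let $V$ be their completed tensor product for the canonical inner product $(\cdot,\cdot)$. We write $\mathcal R_1$ for the set of elementary tensors and $\mathcal R_m$ for the set of sums of $m$ of them. The set $\mathcal R_1$ is weakly closed [9, Proposition 1].

Given a representation $v=\sum_{i=1}^m\otimes_{l=1}^d w_i^l$ and a dimension $k$, let

$$\mathcal R_m^k(v)=\Big\{\sum_{i=1}^m w_i^1\otimes\ldots\otimes v_i^k\otimes\ldots\otimes w_i^d\ ;\ v_1^k,\ldots,v_m^k\in V_k\Big\}.$$

This linear subspace contains $v$. It is closed, being the tensor product of $V_k$ with a finite dimensional space.

We fix a symmetric set $\mathcal G\subset\mathcal R_1$, contained in the unit ball, whose span is dense in $V$. Its closed convex hull is denoted by $\mathcal B$. Finally, $[t]_+=\max\{t,0\}$.

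## 3. Regularized constrained tensor product approximation

### 3.1. Penalty method and regularizations

Let $j:V\to[0,\infty)$ be convex and continuous, and let $\epsilon\ge0$. The functional (1) is strongly convex. It has a unique minimizer $u_\epsilon$, and

$$\tfrac12\|v-u_\epsilon\|^2\le J_\epsilon(v)-J_\epsilon(u_\epsilon)\qquad\forall v\in V. \tag{3}$$

**Definition 3.1.** *A regularization of $J_\epsilon$ is a jointly convex and continuous function $\Phi:V\times[0,\infty)\to\mathbb R$ such that $\Phi(v,\tau)\ge\Phi(v,0)=J_\epsilon(v)$. It is called diffusive if, for all $v\in V$, $g\in\mathcal G$ and $h,\tau\ge0$,*

$$\Phi(v+hg,\tau)+\Phi(v-hg,\tau)\le2\,\Phi\big(v,\sqrt{\tau^2+2h^2}\big). \tag{4}$$

A regularization is nondecreasing in $\tau$, since it is convex and minimal at $\tau=0$.

### 3.2. Progressive construction

**Definition 3.2 (Regularized C$_\epsilon$MSVD).** *Let $\Phi$ be a regularization and let $\tau_0\ge\tau_1\ge\ldots\ge0$. Set $u_0=0$. Given $u_{m-1}\in\mathcal R_{m-1}$, choose*

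$$w_m\in\arg\min_{w\in\mathcal R_1}\Phi(u_{m-1}+w,\tau_m).$$

*Then obtain $u_m$ from $u_{m-1}+w_m$ by finitely many updates, possibly none. An update replaces the current tensor $v$ by a minimizer of $\Phi(\cdot,\tau_m)$ on $\mathcal R_m^k(v)$, for some $k$. The construction is called updated if every step includes at least one update.*

All these minimizers exist, because $\Phi(\cdot,\tau)$ is coercive and weakly lower semicontinuous. Our results hold for any choice among them.

**Assumption 3.3.** *We have $\tau_m\to0$, and there are $h_m>0$ with $\sum_m h_m=\infty$ such that, for all $m\ge1$ and $g\in\mathcal G$,*

$$\Phi(u_{m-1}+h_mg,\tau_m)+\Phi(u_{m-1}-h_mg,\tau_m)\le2\,\Phi(u_{m-1},\tau_{m-1}). \tag{5}$$

If $\Phi$ is diffusive, this assumption holds for any $M,m_0>0$ with

$$\tau_m=M\sqrt{\frac8{m+m_0}},\qquad h_m=\frac{2M}{m+m_0}, \tag{6}$$

since $\tau_m^2+2h_m^2\le\tau_{m-1}^2$.

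### 3.3. Convergence result

**Theorem 3.4 (Convergence).** *Let $\{u_m\}$ be given by Definition 3.2.*

*(i) Suppose that Assumption 3.3 holds, and that either $\dim V<\infty$ or the construction is updated. Then $J_\epsilon(u_m)\to J_\epsilon(u_\epsilon)$ and $\|u_m-u_\epsilon\|\to0$.*

*(ii) Suppose that $\Phi$ is diffusive and that the construction is updated. Let $0<\rho\le M$ and $c\in\mathcal R_1\cap M\mathcal B$. Use (6) with $m_0=(6M/\rho)^2$, and put $\kappa_m=\min\{1,\sqrt{2m_0/m}\}$. Then, for all $m\ge1$ and $z\in M\mathcal B$,*

$$J_\epsilon(u_m)\le J_\epsilon(z)+\kappa_m\,\Phi(c,\rho). \tag{7}$$

*If $\sqrt\Phi$ is convex, we also have*

$$\sqrt{J_\epsilon(u_m)}\le\sqrt{J_\epsilon(z)}+\kappa_m\sqrt{\Phi(c,\rho)}. \tag{8}$$

Thus the penalty enters the error terms only through the single number $\Phi(c,\rho)$.

**Proof.** Put $E_m=\Phi(u_m,\tau_m)$. By construction,

$$J_\epsilon(u_m)\le E_m\le\Phi(u_{m-1},\tau_m)\le E_{m-1}.$$

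Hence $E_m$ converges and $\{u_m\}$ is bounded.

(i) Fix $z\in\operatorname{span}\mathcal G$. In the updated case, choose $M$ with $z\in M\mathcal B$. In the finite dimensional case, $\mathcal B$ is a neighbourhood of $0$, and we choose $M$ with $z-u_m\in M\mathcal B$ for all $m$. In both cases Lemma 3.5 below gives, in its notation,

$$E_{m-1}\le\Phi(z,r_m)+\frac{E_{m-1}-E_m}{\theta_m},\qquad m\ge2.$$

The nonnegative numbers $\Delta_m=(E_{m-1}-E_m)+(\tau_{m-1}-\tau_m)$ are summable, while $\sum\theta_m=\infty$. So $\Delta_m/\theta_m\to0$ along a subsequence. Along it $r_m\to0$, and we obtain $\lim E_m\le J_\epsilon(z)$. By density, $\lim E_m\le J_\epsilon(u_\epsilon)$, and (3) completes the proof of (i).

(ii) Let $t_i=i+m_0$, so that $\theta_i=2/t_i$ in Lemma 3.5. Put $\beta_1=1$ and $\beta_i=\sqrt{m_0/t_i}$ for $i\ge2$, and define

$$z_i=(1-\beta_i)z+\beta_ic\in M\mathcal B,\qquad \Psi_i=\Phi(z_i,\beta_i\rho).$$

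Since $c\in\mathcal R_1$ and $\tau_1\le\rho$, we have $E_1\le\Psi_1$. For $i\ge2$, we have $\tau_i/\tau_{i-1}=\sqrt{1-1/t_i}\ge1-1/t_i$, and therefore

$$r_i\le\tfrac32\tau_{i-1}\le 6M/\sqrt{t_i}=\beta_i\rho.$$

We apply Lemma 3.5 to $z_i$ and multiply by $t_it_{i-1}$:

$$t_it_{i-1}E_i\le t_{i-1}t_{i-2}E_{i-1}+2t_{i-1}\Psi_i.$$

Summation gives $E_m\le\sum_{i=1}^m\pi_i\Psi_i$, where the weights

$$\pi_1=\frac{t_1t_0}{t_mt_{m-1}},\qquad\pi_i=\frac{2t_{i-1}}{t_mt_{m-1}}\quad(2\le i\le m)$$

have sum one. As $m_0\ge1$,

$$\sum_i\pi_i\beta_i^2\le\frac{m_0(m_0+2m-1)}{t_mt_{m-1}}\le\frac{2m_0}{t_m}.$$

Together with $\beta_i\le1$, this yields $\sum\pi_i\beta_i\le(\sum\pi_i\beta_i^2)^{1/2}\le\kappa_m$.

Now $(z_i,\beta_i\rho)=(1-\beta_i)(z,0)+\beta_i(c,\rho)$. Convexity gives $\Psi_i\le J_\epsilon(z)+\beta_i\Phi(c,\rho)$, which proves (7). If $\sqrt\Phi$ is convex, then $\sqrt{\Psi_i}\le\sqrt{J_\epsilon(z)}+\beta_i\sqrt{\Phi(c,\rho)}$, and Minkowski's inequality proves (8). ■

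**Lemma 3.5.** *Let $m\ge2$ and $M>0$, and assume (5). Put*

$$\theta_m=h_m/M,\qquad r_m=\tau_{m-1}+(\tau_{m-1}-\tau_m)/\theta_m.$$

*Suppose either that $z-u_{m-1}\in M\mathcal B$, or that the construction is updated and $z\in M\mathcal B$. Then*

$$E_m\le(1-\theta_m)E_{m-1}+\theta_m\Phi(z,r_m).$$

**Proof.** Write $v=u_{m-1}$ and $\theta=\theta_m$. For $g\in\mathcal G$ we have $E_m\le\Phi(v+h_mg,\tau_m)$, so (5) implies

$$\Phi(v-h_mg,\tau_m)\le2E_{m-1}-E_m. \tag{9}$$

By convexity and continuity, (9) holds for every $g\in\mathcal B$. Take $g=(z-\lambda v)/M$, with $\lambda=1$ in the first case and $\lambda=0$ in the second. Then

$$\frac1{1+\theta}(v-h_mg,\tau_m)+\frac\theta{1+\theta}(z,r_m)=\Big(\frac{1+\lambda\theta}{1+\theta}\,v,\ \tau_{m-1}\Big).$$

The value of $\Phi$ at this point is at least $E_{m-1}$. This is clear for $\lambda=1$. For $\lambda=0$, it holds because the last update minimized $\Phi(\cdot,\tau_{m-1})$ on a linear subspace containing $v$. Joint convexity and (9) now give

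$$(1+\theta)E_{m-1}\le2E_{m-1}-E_m+\theta\,\Phi(z,r_m),$$

which is the claim. ■

### 3.4. Choice of the regularization

**Proposition 3.6.** *(a) Let $j$ be differentiable, with $j'$ uniformly continuous on bounded sets. Then $\Phi(v,\tau)=J_\epsilon(v)+\tau$ satisfies Assumption 3.3 for a suitable sequence $\{\tau_m\}$.*

*(b) If $j(v)\le C(1+\|v\|^2)$ for some $C$, then $J_\epsilon$ has a diffusive regularization.*

**Proof.** (a) The construction does not depend on $\{\tau_m\}$, and the iterates lie in the bounded set $\{J_\epsilon\le J_\epsilon(0)\}$. Let $\omega(h)$ be the supremum of $\frac12[J_\epsilon(v+hg)+J_\epsilon(v-hg)]-J_\epsilon(v)$ over this set and over $g\in\mathcal G$. Uniform continuity gives $\omega(h)=o(h)$.

For each $i\ge1$, choose an integer $p_i$ with $p_i\,\omega(1/p_i)\le2^{-i}$. Let $\{h_m\}$ list each value $1/p_i$ exactly $p_i$ times. Then $\sum h_m=\infty$, and $\tau_m=\sum_{l>m}\omega(h_l)$ tends to zero and satisfies (5).

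(b) Define $\Phi(v,\tau)=\sup_\eta\mathbb E\,J_\epsilon(v+\tau\eta)$, where $\eta$ ranges over the finitely valued random elements of $V$ with $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2\le1$. On $V\times\mathbb R$ this function is convex and bounded on bounded sets, hence continuous. Taking $\eta=0$ shows that it is a regularization. Given two such elements $\eta_\pm$, the equal mixture of $hg+\tau\eta_+$ and $-hg+\tau\eta_-$ is centred and has second moment at most $\tau^2+h^2$. This proves (4). ■

**Remark 3.7.** In case (a), Definition 3.2 is the construction of [13]. In finite dimension, a continuous $j'$ is uniformly continuous on bounded sets. Theorem 4.9 of [13] is therefore a special case of Theorem 3.4(i).

The logarithmic rates come from Gaussian regularizations. Let $\xi$ be a standard real Gaussian variable. For every convex $\psi:\mathbb R\to\mathbb R$,

$$\psi(r)+\psi(-r)\le2\,\mathbb E\,\psi(\sqrt2\,h\xi)\qquad\text{if }|r|\le h. \tag{10}$$

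Indeed, the left side is a convex nondecreasing function of $|r|$, and $\mathbb E|\sqrt2\,\xi|=2/\sqrt\pi\ge1$, so Jensen's inequality applies.

**Corollary 3.8.** *Let $\dim V=n<\infty$. Suppose that $j'$ is Lipschitz and that $j$ vanishes on a ball of radius $\gamma>0$ centred at some $c\in\mathcal R_1$. Let $\Phi(v,\tau)=\mathbb E J_\epsilon(v+\tau\Xi)$, with $\Xi$ a standard Gaussian vector of $V$. For suitable $M$ and $m_0$ in (6), the updated construction satisfies*

$$J_\epsilon(u_m)-J_\epsilon(u_\epsilon)\le C\sqrt{\log(2+\epsilon)/m},$$

*with $C$ independent of $\epsilon$ and $m$.*

**Proof.** Since $j$ and $j'$ vanish on the ball, $j(v)\le L[\|v-c\|-\gamma]_+^2$ for some $L$. So $\Phi$ is finite, and it is a regularization by Jensen's inequality. Let $\mathcal G$ consist of the rank-one tensors of norm one. Apply (10) to $\psi(r)=\Phi(v+rg,\tau)$. Adding the independent Gaussian component orthogonal to $g$ can only increase the expectation, which gives (4).

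As $\|u-u_\epsilon\|\le\|u-c\|$, we can choose $M\ge\gamma$, independent of $\epsilon$, with $c,u_\epsilon\in M\mathcal B$. Put $R=\sqrt{2\log(2+\epsilon)}$ and $\rho=\gamma/(\sqrt n+R)$. The Gaussian inequality $\mathbb P(\|\Xi\|\ge\sqrt n+t)\le e^{-t^2/2}$ (see [4]) gives $\mathbb E[\|\Xi\|-\sqrt n-R]_+^2\le2e^{-R^2/2}$. Hence

$$\Phi(c,\rho)\le\tfrac12\|u-c\|^2+(\tfrac12+2L)\gamma^2.$$

We conclude by (7) with $z=u_\epsilon$. ■

## 4. Application to bounded tensor product approximations

### 4.1. Continuous setting

Let $V=L^2(\Omega,\mu)$, where $(\Omega,\mu)$ is the product of probability spaces $(\Omega_k,\mu_k)$. For measurable bounds $a\le b$, possibly infinite, let $K=\{v\in V;\ a\le v\le b\}$. We use the penalty of [13, section 5]:

$$j(v)=\int_\Omega\big([a-v]_+^2+[v-b]_+^2\big)\,d\mu=\operatorname{dist}(v,K)^2. \tag{11}$$

From now on, $\mathcal G=\{\otimes_kw^k;\ \|w^k\|_\infty\le1\}$. For example, a function whose expansion in products of sines and cosines has absolutely summable coefficients belongs to some $M\mathcal B$.

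**Assumption 4.1.** *There are $0<\gamma\le M$ and $c\in M\mathcal G$ such that $a+\gamma\le c\le b-\gamma$ almost everywhere.*

For constant bounds $a<b$, a constant $c$ will do. We regularize by adding a random constant function:

$$\Phi(v,\tau)=\mathbb E\,J_\epsilon(v+\tau\xi\mathbf 1). \tag{12}$$

**Theorem 4.2.** *Under Assumption 4.1, let $u\in V$ and $\epsilon\ge0$. Run the updated construction with (12) and (6), where $m_0=72M^2\gamma^{-2}\log(2+\epsilon)$. Put*

$$A=\tfrac12\|u-c\|^2+\tfrac32\gamma^2,\qquad\kappa_m=\min\Big\{1,\ \frac{12M}\gamma\sqrt{\frac{\log(2+\epsilon)}m}\Big\}.$$

*Then $u_m\to u_\epsilon$, and (7) and (8) hold for all $z\in M\mathcal B$ with $\Phi(c,\rho)$ replaced by $A$. In particular:*

*(a) if $u\in K\cap M\mathcal B$, then $\frac12\|u-u_m\|^2+\epsilon\operatorname{dist}(u_m,K)^2\le A\kappa_m^2$;*

*(b) if $u_\epsilon\in M\mathcal B$, then $J_\epsilon(u_m)-J_\epsilon(u_\epsilon)\le A\kappa_m$.*

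**Proof.** Since $j(v)\le\|v-c\|^2$, the function (12) is convex and bounded on bounded subsets of $V\times\mathbb R$. It is thus continuous, and Jensen's inequality shows that it is a regularization.

Write $J_\epsilon(v)=\int\phi_x(v(x))\,d\mu$, where each $\phi_x$ is convex. Apply (10), with an independent Gaussian variable, to $\psi(r)=\mathbb E\,\phi_x(v(x)+r+\tau\xi)$ at $r=hg(x)$. Integration in $x$ gives (4).

Next, $\sqrt\Phi$ is the $L^2$ norm, with respect to $(x,\xi)$, of the pair

$$\Big(\tfrac1{\sqrt2}|u-v-\tau\xi|,\ \sqrt\epsilon\operatorname{dist}(v+\tau\xi,[a,b])\Big).$$

Both entries are nonnegative and convex in $(v,\tau)$. Hence $\sqrt\Phi$ is convex.

Take $R=\sqrt{2\log(2+\epsilon)}\ge1$ and $\rho=\gamma/R$, which give the stated $m_0$ and $\kappa_m$. With $\varphi$ the Gaussian density,

$$\mathbb E\,j(c+\rho\xi\mathbf 1)\le\rho^2\,\mathbb E[|\xi|-R]_+^2=2\rho^2\int_0^\infty t^2\varphi(t+R)\,dt\le\rho^2e^{-R^2/2}=\frac{\rho^2}{2+\epsilon}.$$

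Therefore $\Phi(c,\rho)\le\frac12\|u-c\|^2+\frac12\rho^2+\rho^2\le A$, and Theorem 3.4 applies. For (a), take $z=u$ in (8). For (b), take $z=u_\epsilon$ in (7). ■

### 4.2. Algebraic setting and algorithm

No sampling is needed to evaluate (12). Up to the constant $\tau^2/2$, it is obtained from $J_\epsilon$ by replacing each term $[t]_+^2$ in (11) with

$$\mathbb E[t+\tau\xi]_+^2=(t^2+\tau^2)\,\mathbb P(\xi\le t/\tau)+t\tau\,\varphi(t/\tau).$$

The alternated direction algorithms of [13] can be used after this substitution. As in [13], the theorems assume exact rank-one minimizations, which those algorithms do not guarantee.

On a grid, the bounds can be enforced exactly at the cost of one more term. The resulting order is the one familiar from entrywise matrix approximation [1].

**Corollary 4.3.** *Let $\Omega_1\times\ldots\times\Omega_{d-1}$ consist of $N$ points of equal mass. In case (a) of Theorem 4.2, take $\epsilon=N$ and set*

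$$p(x_d)=\max_{x_1,\ldots,x_{d-1}}\operatorname{dist}\big(u_m(x),[a(x),b(x)]\big),\qquad\tilde u_m=\frac{\gamma u_m+pc}{\gamma+p}.$$

*Then $\tilde u_m\in K\cap\mathcal R_{m+1}$ and $\|u-\tilde u_m\|\le(\sqrt2+2M/\gamma)\sqrt A\,\kappa_m$.*

**Proof.** Multiplication by a function of $x_d$ does not increase the rank. From $u_m\le b+p$ and $c\le b-\gamma$ we get $\tilde u_m\le b$, and likewise $\tilde u_m\ge a$. Finally, $|u-\tilde u_m|\le|u-u_m|+2Mp/\gamma$ and $\|p\|^2\le Nj(u_m)\le J_\epsilon(u_m)$. ■

## 5. Examples: lower bounds

Both examples use the cube $Q=\{-1,1\}^n$, with its uniform probability $\nu$, and the function

$$s(x,y)=\frac1n\sum_{i=1}^nx_iy_i,\qquad x,y\in Q.$$

We put $S=\{(x,y);\ s(x,y)\le-\frac12\}$.

### 5.1. Slow convergence without regularization

**Theorem 5.1.** *For every sufficiently large $\epsilon$, there are a finite product probability space with $d=3$, bounds satisfying Assumption 4.1 with $\gamma=1$ and $M=3$, and a tensor $u\in K\cap3\mathcal B$ with the following property. Every sequence given by Definition 3.2 with $\Phi(\cdot,\tau)=J_\epsilon$ satisfies, whatever the updates,*

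$$\|u-u_m\|^2\ge\tfrac1{32}\qquad\text{for all }m\le\epsilon^{1/150}.$$

On the same data, Theorem 4.2 reaches any fixed accuracy in $O(\log\epsilon)$ steps.

**Proof.** Put

$$n=\lfloor\tfrac23\log\epsilon\rfloor,\quad N=\lfloor\epsilon^{1/150}\rfloor,\quad p=2e^{-n/32},\quad\sigma=(2N)^{-3/2}.$$

Then $\sqrt p=O(\epsilon^{-1/96})$, $\sigma\ge2^{-3/2}\epsilon^{-1/100}$ and $4^n/\epsilon\le\epsilon^{-0.07}$. For large $\epsilon$ we therefore have

$$3\sqrt p\le\sigma/4,\qquad5\cdot4^n/\epsilon<\sigma^4/128. \tag{13}$$

*The data.* Let $\Omega_1=\Omega_2=Q\sqcup\{1,\ldots,N\}$ and $\Omega_3=\{*\}\sqcup\{1,\ldots,N\}$. In each factor, both parts carry a uniformly distributed mass $\frac12$. Let $u^0$ equal $\frac12+s$ on $\Omega^0=Q\times Q\times\{*\}$, and $0$ elsewhere. Let $e_i$ be the indicator of the point $(i,i,i)$, so that $\|e_i\|=\sigma$. We set

$$u=u^0+\sum_{i=1}^Ne_i,\qquad a=-2,\qquad b=\begin{cases}0&\text{on }S\times\{*\},\\2&\text{elsewhere.}\end{cases}$$

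Then $u\in K$, and Assumption 4.1 holds with $c=-1$. Clearly $u^0\in\frac32\mathcal B$. If $\chi,\chi'$ are independent uniform sign vectors on $\{1,\ldots,N\}$, extended by zero, then $\sum_ie_i=\mathbb E[\chi\otimes\chi'\otimes\chi\chi']\in\mathcal B$. Hence $u\in3\mathcal B$.

We show by induction that, for $m\le N$, the terms of $u_m$ are $m$ distinct tensors $e_i$. The theorem then follows from $\|u^0\|^2\ge\frac1{32}$.

*The rank-one step.* Let $v=\sum_{i\in I}e_i$ with $\#I<N$. The gain from adding $w$ is

$$\Gamma(w)=J_\epsilon(v)-J_\epsilon(v+w)=(u-v,w)-\tfrac12\|w\|^2-\epsilon j(v+w).$$

For $i\notin I$ we have $\Gamma(e_i)=\sigma^2/2$. We claim that every other $w\in\mathcal R_1$ gains less.

Write $w=t\,w^1\otimes w^2\otimes w^3$, with $t>0$ and unit factors. Let $\alpha$ be the largest norm of a factor restricted to the first part of its $\Omega_k$. The restriction $w^0$ of $w$ to $\Omega^0$ satisfies $\|w^0\|\le t\alpha^3$. With $q_i^k=w^k(i)/\sqrt{2N}$, we have

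$$\Big(\sum_{i\notin I}e_i,w\Big)=\sigma t\sum_{i\notin I}q_i^1q_i^2q_i^3\le\sigma t\prod_{k=1}^3\|q^k\|_{\ell^2}\le\sigma t\Big(1-\frac{\alpha^2}2\Big). \tag{14}$$

If $0<\alpha<\sigma/4$, then $\|u^0\|\le1$ gives $(u^0,w)\le t\alpha^3<\sigma t\alpha^2/2$. Hence $\Gamma(w)<\sigma t-t^2/2\le\sigma^2/2$.

If $\alpha\ge\sigma/4$, let $\omega$ be the maximum of $[w]_+$ on $S\times\{*\}$. On $\Omega^0$ the measure is $\frac18\nu\otimes\nu$ and $v$ vanishes. Lemma 5.3 below thus gives

$$(u^0,w)-\epsilon j(v+w)\le3\sqrt p\,\|w^0\|+\tfrac32\omega-\tfrac\epsilon8\,4^{-n}\omega^2\le3\sqrt p\,t\alpha^3+5\cdot4^n/\epsilon.$$

By (13) and (14),

$$\Gamma(w)<\frac{\sigma^4}{128}+\sigma t\Big(1-\frac{\alpha^2}4\Big)-\frac{t^2}2\le\frac{\sigma^4}{128}+\frac{\sigma^2}2\Big(1-\frac{\alpha^2}4\Big)\le\frac{\sigma^2}2.$$

If $\alpha=0$, then $\Gamma(w)\ge\sigma^2/2$ forces $t=\sigma$ and $\sum_{i\notin I}q_i^1q_i^2q_i^3=1$. This sum is at most $\max_i|q_i^k|$ for each $k$. So each $q^k$ is a signed coordinate vector, and $w=e_i$ for some $i\notin I$. The claim is proved.

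*The updates.* For $v=\sum_{i\in I}e_i$, the space $\mathcal R_m^k(v)$ consists of the functions supported on the disjoint lines in direction $k$ through the points $(i,i,i)$, $i\in I$. On these lines $u=v$, and moreover $j(v)=0$. So $v$ is the unique minimizer on this space, and an update changes none of its terms. ■

**Lemma 5.2.** *If $X,Y\subset Q$ and $X\times Y$ does not meet $S$, then $\nu(X)\nu(Y)\le e^{-n/16}$.*

**Proof.** We may assume $X\ne\emptyset$. Let $\delta$ be the Hamming distance to $X$, and let $\bar\delta$ be its mean. Then $\delta=0$ on $X$ and $\delta>n/4$ on $-Y$. By the bounded differences inequality [4], each one-sided deviation of $\delta$ from $\bar\delta$ by at least $t\ge0$ has probability at most $e^{-2t^2/n}$. It remains to note that $\bar\delta^2+[n/4-\bar\delta]_+^2\ge n^2/32$. ■

**Lemma 5.3.** *Suppose $p=2e^{-n/32}\le1$. Let $w=f\otimes g$ be defined on $Q\times Q$, and let $\omega=\max_S[w]_+$. With integrals and norms taken for $\nu\otimes\nu$,*

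$$\int(\tfrac12+s)\,w\le7\sqrt p\,\|w\|+12\,\omega.$$

**Proof.** Let $\ell$ be the largest number with $\nu([f]_+\ge\ell)\ge p$, and define $\ell'$ from $g$ in the same way. Since $p^2>e^{-n/16}$, Lemma 5.2 gives $\ell\ell'\le\omega$. Since $\nu([f]_+>\ell)<p$, we have $\int[f]_+\le\ell+\sqrt p\|f\|$, and similarly for $g$.

If $\ell\le\sqrt p\|f\|$ or $\ell'\le\sqrt p\|g\|$, then $\int[f]_+\int[g]_+\le2\sqrt p\|w\|$. Otherwise this product is at most $4\ell\ell'\le4\omega$. The same argument applies to $(-f,-g)$, so

$$\int[w]_+\le4\sqrt p\,\|w\|+8\omega.$$

Finally, $(\frac12+s)w\le\frac32[w]_++\frac12\mathbf 1_S|w|$, and Hoeffding's inequality bounds the measure of $S$ by $e^{-n/8}\le p$. ■

### 5.2. Optimality of the rates

Both rates of Theorem 4.2 are optimal among all tensors of rank $m$, however they are computed. We give the example for $d=2$. Adding one-point factors extends it to every $d\ge2$.

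**Theorem 5.4.** *There are absolute constants $c_0>0$ and $m_*$ with the following property. Let $m\ge1$, $n=48m$, $\Omega=Q\times Q$, $a=-3$ and $b=s$. Assumption 4.1 then holds with $c=-2$, $\gamma=1$ and $M=2$.*

*(a) Let $u=s$, which lies in $K\cap\mathcal B$. For all $\epsilon\ge0$ and $v\in\mathcal R_m$,*

$$J_\epsilon(v)\ge c_0\min\Big\{1,\frac{\log(2+\epsilon)}m\Big\}.$$

*(b) Let $u=s+1$, for which $u_\epsilon=s+(1+2\epsilon)^{-1}\in2\mathcal B$. If $\epsilon\ge m\ge m_*$, then for all $v\in\mathcal R_m$,*

$$J_\epsilon(v)-J_\epsilon(u_\epsilon)\ge c_0\min\Big\{1,\sqrt{\frac{\log(2+\epsilon)}m}\Big\}.$$

**Proof.** Put $P=\|[v-s]_+\|$, so that $j(v)\ge P^2$.

(a) The function $s$ has $n$ nonzero singular values, all equal to $1/n$. By the Eckart–Young theorem,

$$\|v-s\|^2\ge\frac{n-m}{n^2}\ge\frac1{2n}.$$

This settles the case $\epsilon\le1$. Since $\|s\|=n^{-1/2}$, it also gives $\|v\|_{L^1}\le3\|v-s\|$.

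For $\epsilon\ge1$, take $\lambda^2=\min\{1,\log(2+\epsilon)/n\}$, so that $e^{n\lambda^2}\le3\epsilon$. Lemma 5.5 below yields

$$\lambda/12\le3\|v-s\|+\sqrt{3\epsilon}\,P\le6\sqrt{J_\epsilon(v)}.$$

(b) The formula for $u_\epsilon$ follows by pointwise minimization. As $J_\epsilon(u_\epsilon)\le J_\epsilon(s)=\frac12$,

$$J_\epsilon(v)-J_\epsilon(u_\epsilon)\ge\int(s-v)+\epsilon P^2\ge\|v\|_{L^1}-n^{-1/2}-2P+\epsilon P^2.$$

Apply Lemma 5.5 with $\lambda^2=\min\{1,(\log\epsilon)/(2n)\}$. Using $\epsilon\ge m$, we find that the right side is at least

$$\frac\lambda{12}-n^{-1/2}-3\epsilon^{1/4}P+\epsilon P^2\ge\frac\lambda{12}-n^{-1/2}-\frac9{4\sqrt\epsilon}\ge\frac\lambda{12}-\frac3{\sqrt m}.$$

Since $m\lambda^2\ge\min\{m,(\log m)/96\}$, this is at least $\lambda/24$ for large $m$. ■

**Lemma 5.5.** *Let $n=48m$ and $0<\lambda\le1$. Every $v\in\mathcal R_m$ on $Q\times Q$ satisfies*

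$$\|v\|_{L^1}+e^{n\lambda^2/2}\,\|[v-s]_+\|\ge\lambda/12.$$

**Proof.** Suppose that the inequality fails. The kernel $W(z,x)=\prod_i(1+\lambda z_ix_i)$ is nonnegative and has mean one in each variable. Moreover,

$$\int W(z,x)\,x_i\,d\nu(x)=\lambda z_i,\qquad\|W(z,\cdot)\|^2=(1+\lambda^2)^n\le e^{n\lambda^2}.$$

Define

$$v'(z,y)=\frac1\lambda\int W(z,x)\,v(x,y)\,d\nu(x),\qquad q(y)=\frac{e^{n\lambda^2/2}}\lambda\,\big\|[v-s]_+(\cdot,y)\big\|.$$

Then $\|v'\|_{L^1}<\frac1{12}$ and $\int q\,d\nu<\frac1{12}$. The Cauchy–Schwarz inequality gives

$$v'(z,y)\le s(z,y)+q(y)\qquad\forall z,y\in Q. \tag{15}$$

As $v'$ has rank at most $m$, we can write $v'(z,y)=F(z)\cdot G(y)$ with $F,G:Q\to\mathbb R^m$. Consider the seminorm $|\zeta|_G=\int|\zeta\cdot G|\,d\nu$ on $\mathbb R^m$. By Markov's inequality, $X_0=\{z;\ |F(z)|_G\le\frac16\}$ has measure at least $\frac12$.

Let $\zeta$ and $X_1,\ldots,X_{2^m}$ be given by Lemma 5.6. By convexity, $|\zeta|_G\le\frac16$. Hence

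$$Y_0=\{y;\ |\zeta\cdot G(y)|+q(y)<\tfrac12\}$$

has measure at least $\frac12$. For each $y\in Y_0$, there is an index $i$ such that $v'(\cdot,y)\ge\zeta\cdot G(y)$ on $X_i$. By (15), $s(\cdot,y)>-\frac12$ on that set.

One index $i$ serves for a set $Y\subset Y_0$ of measure at least $2^{-m-1}$. Then $X_i\times Y$ does not meet $S$, and Lemma 5.2 gives $4^{-m-1}\le e^{-3m}$. This is false for every $m\ge1$. ■

The last lemma is a discrete form of the theorem of Yao and Yao [16]. Using that theorem to find large homogeneous rectangles is an idea of Alon, Pach, Pinchasi, Radoičić and Sharir [2].

**Lemma 5.6.** *Let $X_0\subset Q$ be nonempty and let $F:X_0\to\mathbb R^m$. There are a point $\zeta\in\operatorname{conv}F(X_0)$ and sets $X_1,\ldots,X_{2^m}\subset X_0$, each of measure at least $2^{-m}\nu(X_0)$, with the following property. For every $G\in\mathbb R^m$, there is an index $i$ such that $F\cdot G\ge\zeta\cdot G$ on $X_i$.*

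**Proof.** We use the following statement [12, Theorem 3 and Propositions 4 and 5]. For a Borel probability measure on $\mathbb R^m$ that vanishes on hyperplanes, there are $2^m$ closed convex cones with a common apex, each of measure $2^{-m}$, such that every closed half-space containing the apex contains one of the cones. The apex belongs to every convex set of full measure.

Apply this to the law of $F(z)+rU$, where $z$ is uniform on $X_0$, $U$ is independent and uniform in the unit ball, and $r>0$. Let $\zeta_r$ be the apex, and let $X_i^r$ consist of the $z\in X_0$ for which $F(z)$ is within distance $r$ of the $i$-th cone. Then $\nu(X_i^r)\ge2^{-m}\nu(X_0)$, and $\zeta_r$ is within distance $r$ of $\operatorname{conv}F(X_0)$. For each $G$, there is an $i$ with $F\cdot G\ge\zeta_r\cdot G-r|G|$ on $X_i^r$.

Since $X_0$ is finite, we can let $r\to0$ along a sequence for which the sets $X_i^r$ are constant and $\zeta_r$ converges. ■

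## 6. Conclusion

The convergence theorem of [13] extends to regularized progressive constructions. With updates and a diffusive regularization, the rate depends on the penalty only through one value of the regularized functional. For pointwise bounds satisfying Assumption 4.1 and targets in $K\cap M\mathcal B$, the Gaussian regularization attains the order $\min\{1,\log(2+\epsilon)/m\}$, which is optimal on this class. For tensors of order three, the number of steps needed for a fixed accuracy can drop from a power of $\epsilon$ to $O(\log\epsilon)$.

Some questions remain. The schedule (6) uses $M$ and $\gamma$, and an adaptive rule would be preferable in practice. The exponent $1/150$ has not been optimized. Both lower bounds use a nonconstant upper bound $b$, and we do not know the optimal dependence on $\epsilon$ when $a$ and $b$ are constants.
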